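# Error accumulation in signal extraction for sparse multivariate response regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the signal extraction method (SiER) of Luo and Qi. It estimates the components of a row-sparse, low rank regression function one at a time, and requires each new score to be orthogonal to the scores already estimated. We ask how much error these constraints pass on as the number $K$ of components grows. Existing bounds for sequential sparse regression require separated singular values, and those that track the propagation of errors grow at least exponentially in $K$. We use a data-driven form of the tuning parameter and assume only Gaussian noise and a restricted eigenvalue condition. We prove that the squared prediction error is at most of order $K\log^2(eK)$ times the rate for one component, whatever the singular values are. The factor $\log^2(eK)$ improves to $\log(eK)$ when the singular values are of the same order, and it disappears when the signal is strong. We then construct models with equal singular values in which the method does lose a factor $\log K$. For well-conditioned signals, the worst-case accumulation of errors is therefore exactly logarithmic.

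**Keywords:** multivariate regression; signal extraction; deflation; error accumulation; eigenvalue gap; oracle inequalities.

## 1. Introduction

This paper concerns linear regression with $n$ observations, $p$ predictors and $q$ responses, where the coefficient matrix has rank $K$ and at most $s$ nonzero rows. Some methods estimate all components of this matrix jointly. For white noise, the rank constrained group Lasso of Bunea, She and Wegkamp (2012) has squared prediction error of order $K(q+s\log p)/n$, with no condition on the singular values. Minimax rates are studied by Ma, Ma and Sun (2014).

Luo and Qi (2015) proposed a sequential method, SiER. Its $k$-th step solves a penalized generalized eigenvalue problem over scores orthogonal to the first $k-1$ estimated scores. The true $k$-th score usually violates these constraints, so each step inherits the errors of all earlier steps. Their oracle inequalities assume that the relative eigenvalue gaps are bounded below and that the ratio of the extreme eigenvalues is bounded above. Together these assumptions force $K$ to be bounded. Their induction also roughly squares the constant at each step. This leaves a natural question: *what do the estimated orthogonality constraints cost when there are many components?*

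The results we know for other sequential methods do not answer it. Bahadori et al. (2016) and Mishra, Dey and Chen (2017) assume distinct singular values. For deflation by residuals, the bound of Chen et al. (2020) for the $k$-th component contains a product of $k-1$ factors, each growing with an inverse relative gap. Liao et al. (2023) and Vandchali, Liao and Kyrillidis (2025) obtain gap-dependent propagation bounds without sparsity. The closest gap-free result is that of Jambulapati et al. (2024), who show that deflation preserves relative errors in explained variance. In our setting that type of bound is linear, rather than quadratic, in the error of one step. Kumar et al. (2026) describe a barrier to analysing sparse deflation recursively.

Let $\epsilon^2$ be the rate for one component, of order $(\operatorname{tr}\Sigma+\|\Sigma\|s\log p/\kappa^2)/n$. Here $\Sigma$ is the noise covariance and $\kappa$ is the restricted eigenvalue. We show that self-tuned SiER has squared prediction error $O(K\epsilon^2\log^2(eK))$ for every spectrum. Up to logarithms in $K$, it thus matches the joint estimator of Bunea, She and Wegkamp. For well-conditioned signals the bound is $O(K\epsilon^2\log(eK))$, and we prove that this logarithm cannot be removed.

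Section 2 describes the method and its tuning. Section 3 states the oracle inequalities and the lower bound, and Section 4 discusses what remains open. The theorems are proved in Appendix A and the technical lemmas in Appendix B.

## 2. Self-tuned signal extraction

The model is
$$Y=X\mathcal B+E,$$
where $X$ is a nonrandom $n\times p$ matrix with centered columns and $\mathcal B$ is a $p\times q$ matrix of rank $K$. Put
$$Z=X/\sqrt n,\qquad T=Y/\sqrt n,\qquad M=Z\mathcal B .$$
Let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of $M$, with $\theta_k=0$ for $k>K$. For $k\le K$ let $\mathcal B_k=\mathcal BV_kV_k^{\rm T}$, where $V_k$ contains $k$ leading right singular vectors of $M$. For $k>K$ let $\mathcal B_k=\mathcal B$. Then $Z\mathcal B_k$ is a best approximation to $M$ of rank at most $k$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|\cdot\|_{1,2}$ of a matrix is the Euclidean norm of the vector of $l_1$ norms of its columns.

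Given $\hat\alpha_1,\dots,\hat\alpha_{k-1}$, with scores $u_l=Z\hat\alpha_l$, let
$$\mathcal F_k=\{\alpha\in\mathbb R^p:\ \|Z\alpha\|=1,\ Z\alpha\perp u_1,\dots,u_{k-1}\}.$$
SiER takes $\hat\alpha_k$ to be a solution of
$$\max_{\alpha\in\mathcal F_k}\frac{\|T^{\rm T}Z\alpha\|^2}{\|Z\alpha\|^2+\tau\|\alpha\|_\lambda^2},\qquad \|\alpha\|_\lambda^2=(1-\lambda)\|\alpha\|^2+\lambda\|\alpha\|_1^2. \tag{2.1}$$
Least squares on the scores then gives
$$\hat w_k=T^{\rm T}u_k,\qquad \hat{\mathcal B}_k=\sum_{j\le k}\hat\alpha_j\hat w_j^{\rm T}. \tag{2.2}$$

In the theory of Luo and Qi, $\tau$ is a noise level divided by $\theta_1\|\alpha_1\|_1$, where $\alpha_1$ is the first population loading vector. This value is unknown, and it is not well defined when $\theta_1=\theta_2$. We replace it by its sample analogue for each component. Fix one number $\omega>0$, and let $\hat\alpha_k$ be any maximizer in
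$$\rho_k=\max_{\alpha\in\mathcal F_k}\big\{\|T^{\rm T}Z\alpha\|-\omega\|\alpha\|_\lambda\big\}. \tag{2.3}$$

**Theorem 2.1.** *If $\rho_k>0$, then $\hat\alpha_k$ is a global solution of (2.1) with $\tau=\omega/(\rho_k\|\hat\alpha_k\|_\lambda)$.*

From now on, $\hat{\mathcal B}_k$ is defined by (2.3) and (2.2), and we call it the self-tuned SiER estimate.

## 3. Oracle inequalities for a growing number of components

### 3.1 Upper bounds

We keep the design and noise conditions of Luo and Qi. The first contains the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009).

**Condition 1.** The columns of $Z$ have unit norm, and $\mathcal B$ has at most $s\le p$ nonzero rows. There are $c>1$ and $\kappa>0$ such that $\|Z\delta\|\ge\kappa\|\delta_J\|$ whenever $|J|\le s$ and $\|\delta_{J^c}\|_1\le c\|\delta_J\|_1$.

**Condition 2.** The rows of $E$ are independent $N(0,\Sigma)$ vectors, and $\sigma^2=\|\Sigma\|>0$.

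For some $\delta_0>0$, the tuning parameters satisfy
$$c^{-1}+\delta_0\le\lambda\le1,\qquad \omega\ge\frac{16\sigma}{\delta_0}\sqrt{\frac{2\log(2p)}n}. \tag{3.1}$$
Define
$$\nu=4\sqrt{\frac{\operatorname{tr}\Sigma}{n}},\qquad \epsilon=\frac{\omega\sqrt s}{\kappa}+\nu,\qquad \chi_k=\frac{\theta_1+\epsilon}{\theta_k+\epsilon},$$
and the accumulation factor
$$L_k=\begin{cases}1,&\theta_k\ge200\sqrt k\,\epsilon,\\ \log(ek)\,\log(e\min\{k,\chi_k\}),&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Suppose that Conditions 1 and 2 and (3.1) hold. There is a constant $C$, depending only on $\delta_0$, such that with probability at least $1-(2p)^{-4}$ the following hold for all $k\le s$ and every choice of maximizers in (2.3).*

*(a) We have $\rho_k\ge\theta_k-2\epsilon$ and*
$$\|Z(\hat{\mathcal B}_k-\mathcal B)\|_F\le\|Z(\mathcal B_k-\mathcal B)\|_F+C\sqrt{kL_k}\,\epsilon .$$

*(b) If $\theta_k>\theta_{k+1}$, then*
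$$\|Z(\hat{\mathcal B}_k-\mathcal B_k)\|_F\le C\frac{\theta_k}{\theta_k-\theta_{k+1}}\sqrt{kL_k}\,\epsilon .$$

*(c) For $k=K$,*
$$\|Z(\hat{\mathcal B}_K-\mathcal B)\|_F^2\le CKL_K\epsilon^2,\qquad \|\hat{\mathcal B}_K-\mathcal B\|_{1,2}\le CKL_K\epsilon^2/\omega .$$

By part (a), Theorem 2.1 applies to every component with $\theta_k>2\epsilon$. Parts (a) and (c) need no gap, no bound on $\theta_1/\theta_K$ and no minimum signal strength. Part (b) uses only the gap that makes $\mathcal B_k$ unique.

With equality for $\omega$ in (3.1), the prediction bound is of order
$$KL_K\,\frac{\operatorname{tr}\Sigma+\sigma^2s\log(2p)/\kappa^2}{n}.$$
The corresponding bound of Luo and Qi is proportional to the product $\operatorname{tr}\Sigma\cdot s\log p/(n\kappa^2)$, because their noise constant has order $\sqrt{\operatorname{tr}\Sigma}$. So Theorem 3.1 gives a better rate even for fixed $K$.

The proof does not show that each $u_k$ is close to a true score, which may be false. It shows that $u_1,\dots,u_k$ span an *exact* leading singular subspace of a slightly perturbed signal.

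### 3.2 A matching lower bound

If $\theta_1/\theta_K$ is bounded, as Luo and Qi assume, then $L_K=O(\log(eK))$. The next theorem shows that this order is attained.

**Theorem 3.2.** *Fix $c,\delta_0,\lambda$ as in (3.1) and $A\ge16\sqrt2/\delta_0$, and let $\omega=A\sqrt{\log(2p)/n}$. There is $c_0>0$ such that the following holds for infinitely many $K$. There is a model satisfying Conditions 1 and 2, with $q=K$, $\Sigma=I$ and $\theta_1=\dots=\theta_K=1$, in which, with probability at least $0.99$, every choice of maximizers in (2.3) has $\rho_K>1/2$ and*
$$\|Z(\hat{\mathcal B}_K-\mathcal B)\|_F^2\ge c_0\,K\epsilon^2\log K .$$

This loss is caused by sequential extraction. In these models one could fit each of the $K$ responses separately with one component. On the event used in its proof, Theorem 3.1 applies to all these fits and gives total squared error $O(K\epsilon^2)$.

In the construction, many small errors point in a common direction outside the span of the relevant predictors. Eventually the earlier scores nearly contain that direction. It is then cheaper to satisfy the orthogonality constraints with irrelevant predictors than with relevant ones. Those predictors introduce errors in a new direction, and the cycle repeats.

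## 4. Discussion

For well-conditioned signals, the worst-case cost of sequential extraction is a factor of order $\log K$. For widely spread singular values, we have shown only that the worst-case factor lies between $\log K$ and $\log^2K$. The examples in Theorem 3.2 have very small $\kappa$ and very large $n$, and we do not know whether the logarithm occurs when $\kappa$ is bounded below.

As in Luo and Qi, the theory concerns global maximizers of nonconvex problems. It covers the self-tuned choice of $\tau$, and not a single cross-validated value. Our benchmark is $K$ times the one-component rate. We do not claim minimax optimality, since a penalty on individual components does not exploit their common support.

## Appendix A: Proofs of theorems

### A.1 Proof of Theorem 2.1

For $\alpha\in\mathcal F_k$, (2.3) and the Cauchy–Schwarz inequality give
$$\|T^{\rm T}Z\alpha\|^2\le(\rho_k+\omega\|\alpha\|_\lambda)^2\le(\rho_k^2+\omega^2/\tau)(1+\tau\|\alpha\|_\lambda^2).$$
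For the stated $\tau$, both inequalities are equalities at $\hat\alpha_k$. ∎

### A.2 Proof of Theorem 3.1

In this proof, $C$ denotes constants depending only on $\delta_0$.

**Step 1: Reduce to deterministic inequalities.**

**Lemma 1.** *With probability at least $1-(2p)^{-4}$, for all $\alpha\in\mathbb R^p$,*
$$n^{-1/2}\|E^{\rm T}Z\alpha\|\le\tfrac14\delta_0\omega\|\alpha\|_1+\nu\|Z\alpha\| .$$

We work on this event. Let $J$ be a set of size $s$ containing the nonzero rows of $\mathcal B$, and let $P$ project onto the span of the columns of $Z$ in $J$. Put
$$\bar M=PT,\qquad \pi(\alpha)=\tfrac12\delta_0\omega\|\alpha_{J^c}\|_1+\epsilon\|(I-P)Z\alpha\|,\qquad \pi_j=\pi(\hat\alpha_j).$$
The seminorm $\pi$ vanishes on vectors supported on $J$.

**Lemma 2.** *Let $C_1=4+4/\delta_0$. There are numbers $d_j\ge0$, $j\le s$, with the following properties.*

*(a) The sequence $\rho_j$ is nonincreasing, $\theta_j-2\epsilon\le\rho_j\le\theta_1+4\epsilon$, and $|d_j-\rho_j|\le3\epsilon$.*

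*(b) $\|\bar M^{\rm T}u_j\|^2\ge d_j^2+2d_j\pi_j+\pi_j^2/2-25\epsilon^2$.*

*(c) If $f=Z\alpha\ne0$ is orthogonal to $u_1,\dots,u_{j-1}$, then*
$$\|\bar M^{\rm T}f\|\le\Big(d_j+4\epsilon\Big\|\frac f{\|f\|}-u_j\Big\|\Big)\|f\|+C_1\pi(\alpha).$$

*(d) $\|\bar M-M\|\le\epsilon$, $\ \|(T-\bar M)^{\rm T}u_j\|\le\pi_j$, and $\|\hat w_j\|\le d_j+4\epsilon+C_1\pi_j$.*

**Step 2: Construct a feasible competitor for each score.**

Fix $k\le s$. All indices below are at most $k$. Let $U=[u_1,\dots,u_k]$, and let $P_j$ project onto the span of $u_1,\dots,u_j$. Define
$$b=\frac{\epsilon^2}{\epsilon+C_1(\sum_j\pi_j^2)^{1/2}}\le\epsilon,\qquad \tilde M=[\bar M,\ bU].$$
For a unit vector $x$, we can write $f=\tilde Mx$ as $Z\alpha$ with $C_1\pi(\alpha)\le\epsilon^2$. If $f\neq0$ is orthogonal to $u_1,\dots,u_{j-1}$, Lemma 2(c) gives
$$\|f\|^2\le\|\tilde M^{\rm T}f\|\le\Big\{\Big(d_j+4\epsilon\Big\|\frac f{\|f\|}-u_j\Big\|\Big)^2+b^2\Big\}^{1/2}\|f\|+\epsilon^2. \tag{A.1}$$

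Apply the Gram–Schmidt process to the independent vectors $\tilde M^{\rm T}u_1,\dots,\tilde M^{\rm T}u_k$ to obtain orthonormal $x_1,\dots,x_k$. Put $f_j=\tilde Mx_j$ and $R_{ij}=\langle u_i,f_j\rangle$. The matrix $R$ is lower triangular with positive diagonal, so $f_j\perp u_1,\dots,u_{j-1}$. Moreover,
$$RR^{\rm T}=U^{\rm T}\tilde M\tilde M^{\rm T}U\succeq b^2I. \tag{A.2}$$
Define $t_j=\big\|f_j/\|f_j\|-u_j\big\|\le\sqrt2$ and
$$A_j=(d_j+4\epsilon t_j)^2+b^2+2\epsilon^2,\qquad \xi_j=A_j-\|f_j\|^2,\qquad y_j=A_j-R_{jj}^2.$$
By (A.1), $\|f_j\|^2\le\|\tilde M^{\rm T}f_j\|\le(A_j+\|f_j\|^2)/2$. Hence $0\le\xi_j\le A_j$, and
$$\|\tilde M^{\rm T}f_j-A_jx_j\|^2\le(A_j-\xi_j/2)^2-2A_j(A_j-\xi_j)+A_j^2\le2A_j\xi_j. \tag{A.3}$$

**Step 3: Derive an energy inequality and a crude bound.**

Put
$$\eta_j^2=\sum_{i<j}R_{ji}^2,\qquad \gamma_j=\|(I-P_j)f_j\|,\qquad \Phi_j=\sum_{i\le j}\|(I-P_j)f_i\|^2 .$$
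Then $\|\tilde M^{\rm T}u_j\|^2=R_{jj}^2+\eta_j^2$ and $\|f_j\|^2=R_{jj}^2+\gamma_j^2$, so $y_j=\xi_j+\gamma_j^2$. Summing the squared entries of the leading $j\times j$ block of $R$ by rows and by columns gives
$$\Phi_j=\sum_{i\le j}\big(\|f_i\|^2-\|\tilde M^{\rm T}u_i\|^2\big)=\sum_{i\le j}(\gamma_i^2-\eta_i^2). \tag{A.4}$$

We have $t_j^2=2(1-R_{jj}/\|f_j\|)\le2y_j/A_j$, so $d_jt_j\le\sqrt{2y_j}$. Lemma 2(b) now yields
$$A_j-\|\tilde M^{\rm T}u_j\|^2+2d_j\pi_j+\pi_j^2/2\le12\epsilon\sqrt{y_j}+60\epsilon^2. \tag{A.5}$$
Let $\Delta_j=\sum_{i\le j}(12\epsilon\sqrt{y_i}+60\epsilon^2)$ and $\Delta=\Delta_k$. By (A.4), (A.5) and the Cauchy–Schwarz inequality,
$$\Phi_j+\sum_{i\le j}\big(\xi_i+2d_i\pi_i+\pi_i^2/2\big)\le\Delta_j\le12\epsilon\Big(j\sum_{i\le j}y_i\Big)^{1/2}+60j\epsilon^2. \tag{A.6}$$

Since $\eta_j^2\le\Phi_{j-1}\le\Delta_{j-1}$, (A.5) implies $y_j\le\Delta_j$. Therefore $\Delta_j-\Delta_{j-1}\le20\epsilon\sqrt{\Delta_j}$, and
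$$\sqrt{\Delta_j}\le\sqrt{\Delta_{j-1}}+20\epsilon. \tag{A.7}$$
In particular $\sum_j\pi_j^2\le800k^2\epsilon^2$, so $b\ge\epsilon/(Ck)$. The next two steps improve (A.7) to
$$\Delta\le CkL_k\epsilon^2. \tag{A.8}$$

**Step 4: Bound the contribution of the strong components.**

Let $j_0\in\{0,\dots,k\}$ be the largest index such that $A_j\ge10\Delta_j$ for all $j\le j_0$. For these $j$, we have $R_{jj}^2\ge0.9A_j\ge9\Delta_j$. For $i<j$,
$$\langle x_i,\tilde M^{\rm T}f_j\rangle=\langle f_i,f_j\rangle=R_{ji}R_{jj}+\langle(I-P_j)f_i,(I-P_j)f_j\rangle .$$
Taking Euclidean norms over $i<j$ and using (A.3), we get $R_{jj}\eta_j\le\sqrt{2A_j\xi_j}+\gamma_j\sqrt{\Phi_j}$. Thus $\eta_j^2\le\frac92\xi_j+\frac29\gamma_j^2$.

By (A.4) and (A.6), $\frac79\sum_{j\le j_0}\gamma_j^2\le\frac92\Delta_{j_0}$. Consequently
$$\sum_{j\le j_0}y_j\le7\Delta_{j_0},\qquad \Delta_{j_0}\le1128\,j_0\epsilon^2, \tag{A.9}$$
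where the second inequality follows from the first and (A.6).

If $j_0=k$, this proves (A.8). Otherwise (A.7) gives $\sqrt{A_{j_0+1}}<171\sqrt k\,\epsilon$. Lemma 2(a) then shows that, for all $j>j_0$,
$$\theta_k+\epsilon\le\rho_j+3\epsilon\le\min\{177\sqrt k\,\epsilon,\ \theta_1+7\epsilon\}. \tag{A.10}$$
This is impossible if $\theta_k\ge200\sqrt k\,\epsilon$. It remains to treat the second case in the definition of $L_k$.

**Step 5: Bound the contribution of the remaining components.**

We use the determinant of a triangular block, a device also used for greedy reduced bases by DeVore, Petrova and Wojtaszczyk (2013). Let $\mathcal I$ be any interval of indices, with last element $j$, and let $a=\min_{i\in\mathcal I}A_i$. Let $R_{\mathcal I}$ be the corresponding diagonal block of $R$, and put
$$D=\operatorname{diag}(A_i:i\in\mathcal I),\qquad G=D^{-1/2}R_{\mathcal I}^{\rm T}R_{\mathcal I}D^{-1/2}.$$
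The entries of $R_{\mathcal I}^{\rm T}R_{\mathcal I}$ are $\langle P_jf_i,P_jf_l\rangle$. So $G=I+G_1-G_2$, where
$$(G_1)_{il}=\frac{\langle x_i,\tilde M^{\rm T}f_l-A_lx_l\rangle}{\sqrt{A_iA_l}},\qquad (G_2)_{il}=\frac{\langle(I-P_j)f_i,(I-P_j)f_l\rangle}{\sqrt{A_iA_l}}.$$

By (A.3), $\|G_1\|_F^2\le2\sum_{\mathcal I}\xi_i/a$. Also $-\operatorname{tr}G_1\le\sum_{\mathcal I}\xi_i/a$ and $\operatorname{tr}G_2\le\Phi_j/a$. Since $G$ and $G_2$ are nonnegative definite,
$$\|G-I\|_F^2=\langle G-I,G_1\rangle+\langle I-G,G_2\rangle\le\|G-I\|_F\|G_1\|_F+\operatorname{tr}G_2 .$$
With (A.6), we obtain
$$\|G-I\|_F^2\le\|G_1\|_F^2+2\operatorname{tr}G_2\le2\Delta/a,\qquad \operatorname{tr}(I-G)\le\Delta/a. \tag{A.11}$$

By Lemma 2(a), $\sqrt{A_j}$ is within an absolute constant factor of the nonincreasing sequence $\rho_j+3\epsilon$. By (A.10), we can split $\{j_0+1,\dots,k\}$ into at most $C\log(e\min\{k,\chi_k\})$ intervals on each of which $A_j$ varies by a bounded factor.

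On such an interval, $A_j\le Ck\epsilon^2$. The matrix $R_{\mathcal I}^{-1}$ is a diagonal block of $R^{-1}$, so its norm is at most $1/b$ by (A.2). Hence every eigenvalue $g$ of $G$ is at least $1/(Ck^3)$. In this range,
$$-\log g\le1-g+C\log(ek)(1-g)^2 .$$
Using (A.11),
$$\sum_{i\in\mathcal I}\frac{y_i}{A_i}\le-\sum_{i\in\mathcal I}\log\frac{R_{ii}^2}{A_i}=-\log\det G\le C\log(ek)\frac\Delta a .$$
Thus each interval contributes at most $C\log(ek)\Delta$ to $\sum_jy_j$. Together with (A.9), this gives $\sum_jy_j\le CL_k\Delta$. Substituting in (A.6) proves (A.8).

**Step 6: Show that the scores are exact for a perturbed signal.**

Let $W=[x_1,\dots,x_k]$. Then
$$\tilde M=URW^{\rm T}+(I-P_k)\tilde MWW^{\rm T}+\tilde M(I-WW^{\rm T}).$$
The second term has squared Frobenius norm $\Phi_k$. The third has columns orthogonal to $U$ and rows orthogonal to $W$. By (A.1) with $j=k$, its operator norm is at most $d_k+8\epsilon\le\sqrt a+14\epsilon$, where now $a=\min_{j\le k}A_j$.

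Apply (A.11) to $\mathcal I=\{1,\dots,k\}$. The ordered singular values $\sigma_i(R)$ and the ordered eigenvalues $g_i$ of $G$ satisfy $\sigma_i(R)\ge\sqrt{ag_i}$. Hence
$$\sum_i\big(\sqrt a-\sigma_i(R)\big)_+^2\le a\|G-I\|_F^2\le2\Delta .$$
Obtain $R^*$ from $R$ by raising every singular value below $\sqrt a+14\epsilon$ to that level, and put
$$M^*=UR^*W^{\rm T}+\tilde M(I-WW^{\rm T}).$$
Then $\hat M=P_kM^*$ is a best rank $k$ approximation to $M^*$.

From now on, pad all $n\times q$ matrices with $k$ zero columns. Since $b\le\epsilon$ and $k\epsilon^2\le\Delta$, we have $\|M^*-\bar M\|_F\le C\sqrt\Delta$. Also $Z\hat{\mathcal B}_k=P_kT$. Lemma 2(d) and (A.6) therefore give
$$\|Z\hat{\mathcal B}_k-\hat M\|_F\le C\sqrt\Delta. \tag{A.12}$$

**Step 7: Derive the oracle inequalities.**

Write $M_k=Z\mathcal B_k$. The matrix $\hat M-M_k$ has rank at most $2k$, and $\|\bar M-M\|\le\epsilon$. Expanding $\|\hat M-M^*\|_F^2\le\|M_k-M^*\|_F^2$ gives
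$$\|\hat M-M\|_F^2-\|M_k-M\|_F^2\le2\langle M^*-M,\hat M-M_k\rangle\le C\sqrt\Delta\,\|\hat M-M_k\|_F. \tag{A.13}$$
Bound the last norm by $\|\hat M-M\|_F+\|M_k-M\|_F$ and divide by this sum. With (A.8), (A.12) and Lemma 2(a), this proves (a).

If $\theta_{k+1}>0$, then $M_k$ is also a best rank $k$ approximation to $M_k+(\theta_k/\theta_{k+1})(M-M_k)$. Comparing it with $\hat M$ gives
$$2\langle M-M_k,\hat M-M_k\rangle\le(\theta_{k+1}/\theta_k)\|\hat M-M_k\|_F^2 .$$
This is trivially true if $\theta_{k+1}=0<\theta_k$. So the left side of (A.13) is at least $(1-\theta_{k+1}/\theta_k)\|\hat M-M_k\|_F^2$, which proves (b).

The first bound in (c) is a case of (a). For the second, consider separately the vectors inside and outside the cone of Condition 1. This shows that every $h\in\mathbb R^p$ satisfies
$$\|h_J\|_1\le c^{-1}\|h_{J^c}\|_1+\sqrt s\,\|Zh\|/\kappa. \tag{A.14}$$
Apply this to each column of $\hat{\mathcal B}_K-\mathcal B$. By Lemma 2(d) and (A.6),
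$$\|\hat{\mathcal B}_K-\mathcal B\|_{1,2}\le2\sum_{j\le K}\|(\hat\alpha_j)_{J^c}\|_1\|\hat w_j\|+\frac\epsilon\omega\|Z(\hat{\mathcal B}_K-\mathcal B)\|_F\le\frac{CKL_K\epsilon^2}\omega .\qquad∎$$

### A.3 Proof of Theorem 3.2

The auxiliary notation of A.2 is not used here. Let $m$ be a large integer, $R=m^2$ and $\zeta=2^{-m}$. In Steps 1–3, $C$ is an absolute constant and $o(1)$ refers to $m\to\infty$. We first build a limiting problem whose solutions are known exactly, and then realize it by a design matrix.

**Step 1: Construct a small configuration with a large residual.**

**Lemma 3.** *For large $m$, there are Euclidean spaces $\bar V\subset\bar L\subset\bar H$ with $\dim\bar V=R+1$, orthonormal families $\bar o_0,\dots,\bar o_R\in\bar L$ and $\bar u_0,\dots,\bar u_R\in\bar H$, and vectors $\bar c_t\in\operatorname{span}(\bar u_i:i<t)$ with the following properties. Let $\bar Q$ project onto $\bar V^\perp$, and put $\bar h_t=\bar u_t-\bar o_t$ and $\bar g_t=-\bar Q\bar u_t-\bar c_t$.*

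*(a) The space $\bar L$ and the $\bar h_t$ together span $\bar H$, and $(2m)^{-1/2}\le\|\bar h_t\|\le3\operatorname{dist}(\bar h_t,\bar L)$.*

*(b) $1/(3m)\le\langle\bar g_t,\bar h_t\rangle\le C$ and $\|\bar g_t\|\le2^m$.*

*(c) $\sum_t\|P_{\bar L}\bar g_t\|^2\le C$ and $\sum_t\|\bar Q\bar u_t\|^2\ge m+1$, where $P_{\bar L}$ projects onto $\bar L$.*

The $\bar c_t$ will be Lagrange multipliers for the orthogonality constraints, and the $\bar g_t$ will give subgradients of the penalty. The ratio of the two sums in (c) is the source of the logarithm.

**Step 2: Spread each vector over many components.**

Put
$$n_t=\big\lceil25\zeta^{-2}(\|P_{\bar L}\bar g_t\|^2+m^{-2})\big\rceil,\qquad D=\zeta^{-30},\qquad K=D\sum_tn_t .$$
Then
$$K\zeta^2\le CD,\qquad \log K\le Cm. \tag{A.15}$$
Index the components by triples $k=(t,a,i)$, with $a\le n_t$ and $i\le D$. We call $t$ the *round* of $k$.

For each $(t,a)$, choose an orthonormal basis $(f_{t,a,i})_i$ of $\mathbb R^D$ in such a way that $|\langle f_k,f_l\rangle|\le\zeta^{10}$ for all $k\ne l$. Independent uniformly random bases have this property with probability at least $1-2K^2\exp(-D\zeta^{20}/2)>0$.

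Let $\mathcal N$ be the orthogonal sum over $t$ of the spaces $\mathbf 1^\perp\subset\mathbb R^{n_t}$. In the $t$-th summand let $b_{t,a}=e_a-\mathbf 1/n_t$. Define
$$V=(\bar V\oplus\mathcal N)\otimes\mathbb R^D,\qquad L=(\bar L\oplus\mathcal N)\otimes\mathbb R^D,\qquad H=(\bar H\oplus\mathcal N)\otimes\mathbb R^D,$$
$$o_k=(b_{t,a}+n_t^{-1/2}\bar o_t)\otimes f_k,\qquad u_k^*=(b_{t,a}+n_t^{-1/2}\bar u_t)\otimes f_k,\qquad h_k=u_k^*-o_k .$$
Both $(o_k)$ and $(u_k^*)$ are orthonormal families, and $\dim V=K$. The span of the $u_k^*$ of round $t$ contains $\bar u_t\otimes\mathbb R^D$, because $\sum_ab_{t,a}=0$.

Let $M$ be an isometry from $\mathbb R^K$ onto $V$, and let $Q$ project onto $V^\perp$. Then $\|M^{\rm T}u\|^2=\|u\|^2-\|Qu\|^2$. If $P^*$ projects onto the span of all the $u_k^*$, we have
$$\|(I-P^*)M\|_F^2=\sum_k\|Qu_k^*\|^2=D\sum_t\|\bar Q\bar u_t\|^2\ge D(m+1). \tag{A.16}$$

**Step 3: Define a penalty that selects the $u_k^*$.**

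Complete $(o_k)$ to an orthonormal basis of $L$, and assign round $R+1$ to the added vectors. For $v\in L$, write $v_k=\langle v,o_k\rangle$ and $v_{-k}=v-v_ko_k$. For $k$ in round $t$, put $\phi_k=\phi_t=1+t\zeta^{1/4}$, which is $1+o(1)$. Define
$$\xi=\sqrt{2\pi}\,\zeta\sum_k\phi_kB_kG_ko_k,\qquad N(v)=\mathbb E|\langle\xi,v\rangle|,$$
where the $B_k$ are Bernoulli$(1/2)$, the $G_k$ are standard normal, and all are independent. Bernoulli–Gaussian $l_1$ norms favour coordinate directions, as in Spielman, Wang and Wright (2012). We need the following form of this fact.

**Lemma 4.** *For every $k$, we have $N(o_k)=\zeta\phi_k$ and $N(v)\ge\zeta(\phi_k|v_k|+\|v_{-k}\|/2)$. If $v\ne0$ and $k$ maximizes $|v_k|$, then also $N(v)\ge\zeta\{\|v\|+\|v_{-k}\|^2/(4\|v\|)\}$.*

For $k$ in round $t\le R$, let $\sigma_t=\|M^{\rm T}u_k^*\|=1-O(m^2\zeta^2)$, and define
$$g_k=\sigma_t^{-1}n_t^{-1/2}\,\bar g_t\otimes f_k+\beta_tu_k^*,\qquad \ell_k=\langle g_k,h_k\rangle ,$$
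where $\beta_t$ is determined by $\langle g_k,o_k\rangle=\zeta\phi_t$. The numbers $\sigma_t$, $\beta_t$ and $\ell_k$ depend only on the round.

The choice of $n_t$ gives $n_t^{-1/2}\|P_{\bar L}\bar g_t\|\le\zeta/5$ and $\zeta^3\le\|h_k\|^2\le m^2\zeta^2$. Hence $\beta_t=(1+o(1))\zeta$, and the projection of $g_k$ onto $L\cap o_k^\perp$ has norm at most $\zeta/4$. Moreover,
$$\ell_k=\sigma_t^{-1}n_t^{-1}\langle\bar g_t,\bar h_t\rangle+\beta_t\|h_k\|^2/2 .$$
Both $g_k$ and $h_k$ are elementary tensors with second factor $f_k$. So Lemmas 3 and 4 give, for $l\ne k$ and $v\in L$,
$$\zeta^3\le\ell_k\le Cm^2\zeta^2,\qquad |\langle g_k,h_l\rangle|\le\ell_l/2,\qquad \langle g_k,v\rangle\le N(v)-\tfrac\zeta4\|v_{-k}\|. \tag{A.17}$$

Let $w=\sum_lz_lh_l$ and $S_z=\sum_lz_l^2\|h_l\|^2$. Lemma 3(a) and the bound on $|\langle f_k,f_l\rangle|$ give
$$\|w\|^2\le S_z+\zeta^{10}\|z\|_1^2,\qquad S_z\le9\operatorname{dist}(w,L)^2+9\zeta^{10}\|z\|_1^2 .$$
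For any $k$, we have $\|z\|_1^2\le2\zeta^{-3}S_z+2(\sum_{l\ne k}|z_l|)^2$. Therefore, for large $m$,
$$\|w\|\le4\operatorname{dist}(w,L)+\sum_{l\ne k}\ell_l|z_l|. \tag{A.18}$$

For $u\in H$, define
$$\operatorname{pen}(u)=\min\Big\{N(v)+\sum_l\ell_l|z_l|:\ u=v+\sum_lz_lh_l,\ v\in L\Big\},\qquad F(u)=\|M^{\rm T}u\|-\operatorname{pen}(u).$$

**Lemma 5.** *Let $m$ be large and $t\le R$. Let $\mathcal S$ consist of all indices of rounds before $t$ and a proper subset of round $t$. Among unit vectors orthogonal to $\{u_l^*:l\in\mathcal S\}$, the maximizers of $F$ are exactly $\pm u_k^*$, with $k\notin\mathcal S$ in round $t$. The maximum is $1-o(1)$.*

**Step 4: Realize the penalty by a design matrix.**

Fix $m$ large enough that also $3(1+c)\zeta\le1/2$. From now on $s\to\infty$, and $o(1)$ refers to this limit. Take independent copies $\xi_1,\xi_2,\dots$ of $\xi$, and define $W:L\to\mathbb R^s$ by $(Wv)_j=\langle\xi_j,v\rangle/s$. We have $\mathbb E\xi\xi^{\rm T}=\pi\zeta^2\operatorname{diag}(\phi_k^2)$. By the strong law of large numbers, we may fix a realization for which $\max_{j\le s}\|\xi_j\|^2=o(s)$ and, uniformly in $v$ for large $s$,
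$$\|Wv\|_1=(1+o(1))N(v),\qquad \zeta\|v\|\le\sqrt s\,\|Wv\|\le2\zeta\|v\| .$$
The projection $P_W$ onto the range of $W$ then satisfies $\max_j\|P_We_j\|\to0$.

Let $p=s+Ks^2$ and $\omega'=\sqrt\lambda\,\omega$. Choose $n=n(s)$ so large that $\omega\sqrt p\to0$. In particular $p/n\to0$. Split $\alpha\in\mathbb R^p$ into a block $\alpha_J\in\mathbb R^s$ and $K$ blocks $a_k\in\mathbb R^{s^2}$. Put
$$v=\omega'W^{-1}P_W\alpha_J,\qquad z_k=\omega'\,\mathbf 1^{\rm T}a_k/\ell_k,$$
$$\alpha'=\Big((I-P_W)\alpha_J,\ \big(a_k-s^{-2}(\mathbf 1^{\rm T}a_k)\mathbf 1\big)_k\Big),$$
and define
$$Z\alpha=\Big(v+\sum_kz_kh_k\Big)\oplus\alpha' .$$
The map $\alpha\mapsto(v,z,\alpha')$ is a bijection onto $L\times\mathbb R^K\times H'$ for a subspace $H'$. So the range of $Z$ is $H\oplus H'$, and we embed it isometrically in $\mathbf 1^\perp\subset\mathbb R^n$.

Since $\omega'\|\alpha'\|_1\le\omega'\sqrt p\,\|Z\alpha\|$, we have
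$$\omega'\|\alpha\|_1=(1+o(1))\Big(N(v)+\sum_k\ell_k|z_k|\Big)+o(1)\|Z\alpha\|. \tag{A.19}$$
By (A.18), $\|v\|\le5\|Z\alpha\|+\omega'\|\alpha\|_1$. We also have $\|\alpha\|\le\|\alpha'\|+\|Wv\|/\omega'+\|\alpha\|_1/s$. For large $s$, these give
$$\|\alpha\|\le\frac{12\zeta}{\omega'\sqrt s}\|Z\alpha\|+\frac{3\zeta}{\sqrt s}\|\alpha\|_1. \tag{A.20}$$
The columns of $Z$ have norm $1+o(1)$, uniformly. We rescale them to unit norm, which preserves (A.19) and (A.20).

On every cone in Condition 1, $\|\alpha\|_1\le(1+c)\sqrt s\,\|\alpha\|$. So (A.20) verifies that condition with $\kappa=\omega'\sqrt s/(24\zeta)$. Since $V\subset L$, there is a matrix $\mathcal B$, with nonzero rows only in $J$, such that $Z\mathcal B=M$. With $\Sigma=I_K$ and $s$ large,
$$\epsilon\le25\zeta/\sqrt\lambda. \tag{A.21}$$

**Step 5: Pass to the limit.**

The projection of $E/\sqrt n$ onto the range of $Z$ has expected squared Frobenius norm at most $pK/n$. So its norm is at most $(pK/n)^{1/4}\to0$ with probability tending to one. We restrict to this event.

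We have $\sqrt\lambda\|\alpha\|_1\le\|\alpha\|_\lambda\le\sqrt\lambda\|\alpha\|_1+\|\alpha\|$. Hence (A.19) and (A.20) show that
$$\max_{\alpha:Z\alpha=u}\big\{\|T^{\rm T}u\|-\omega\|\alpha\|_\lambda\big\}=F(u_H)+o(1), \tag{A.22}$$
uniformly over unit vectors $u\in H\oplus H'$, where $u_H$ is the component of $u$ in $H$.

Take any sequence, indexed by $s$, of noise matrices in this event and of maximizers in (2.3). Pass to a subsequence on which the $H$-components of the $K$ scores converge. We show by induction that the scores converge to the vectors $\pm u_k^*$, taken round by round.

Suppose this holds for the first $j-1$ scores, with limiting index set $\mathcal S$. Let $\rho^*>0$ be the maximum in Lemma 5. Project one of the maximizers in that lemma onto the orthogonal complement of the first $j-1$ scores, and normalize it. By (A.22), $\liminf\rho_j\ge\rho^*$.

The limit $u$ of the $H$-component of the $j$-th score therefore satisfies $\|u\|\le1$ and $F(u)\ge\rho^*$, and it is orthogonal to $\{u_l^*:l\in\mathcal S\}$. Homogeneity of $F$ and Lemma 5 give $u=\pm u_k^*$ for an unused $k$ in the current round. Since $\|u\|=1$, the $H'$-component tends to zero. This completes the induction.

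The columns of $Z\hat{\mathcal B}_K$ lie in the span of the scores. The sequence was arbitrary, so (A.16) shows that for all large $s$, on our event, every choice of maximizers has $\rho_K>1/2$ and
$$\|Z(\hat{\mathcal B}_K-\mathcal B)\|_F^2\ge Dm .$$
By (A.15) and (A.21), $Dm\ge c_0K\epsilon^2\log K$, where $c_0>0$ depends only on $\lambda$. ∎

## Appendix B: Proofs of technical lemmas

**Proof of Lemma 1.** For a bounded set $\mathcal U$, let $r(\mathcal U)=\sup_{u\in\mathcal U}\|u\|$ and $w(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle g,u\rangle$, with $g$ standard normal. Chevet's inequality (Ledoux and Talagrand, 1991, Theorem 3.20) states that a standard Gaussian matrix $G$ satisfies
$$\mathbb E\sup_{u\in\mathcal U,v\in\mathcal V}u^{\rm T}Gv\le w(\mathcal U)r(\mathcal V)+r(\mathcal U)w(\mathcal V).$$
Write $E=G\Sigma^{1/2}$, $a=\sigma\sqrt{2\log(2p)}$ and $b=\sqrt{\operatorname{tr}\Sigma}$. Take
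$$\mathcal U=\{Z\alpha:a\|\alpha\|_1+b\|Z\alpha\|\le1\},\qquad \mathcal V=\{\Sigma^{1/2}v:\|v\|\le1\}.$$
The columns of $Z$ have unit norm, so $w(\mathcal U)\le1/\sigma$ and $r(\mathcal U)\le1/(a+b)$. Also $r(\mathcal V)=\sigma$ and $w(\mathcal V)\le b$.

The supremum thus has mean at most $2$, and it is $(\sigma/a)$-Lipschitz in $G$. By Gaussian concentration, it exceeds $4$ with probability at most $(2p)^{-4}$. Homogeneity and (3.1) finish the proof. ∎

**Proof of Lemma 2.** Given $\alpha$, let $f=Z\alpha$, $e=\|(I-P)f\|$ and $m=\|\alpha_{J^c}\|_1$. Let $\beta$ be the unique vector supported on $J$ with $Z\beta=Pf$, and put $h=\alpha-\beta$. The seminorm $N(f)=\omega\|\beta\|_\lambda$ satisfies $N(f)\le\epsilon\|f\|$ by Condition 1. By (A.14),
$$\|h_J\|_1\le m/c+\sqrt s\,e/\kappa,\qquad \|h\|_1\le2m+\sqrt s\,e/\kappa .$$
Lemma 1 gives
$$\|(T-\bar M)^{\rm T}f\|=n^{-1/2}\|E^{\rm T}Zh\|\le\pi(\alpha). \tag{B.1}$$
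Applied to $\beta$, it gives $\|\bar M-M\|\le\epsilon$.

Squaring both sides shows that $\|\alpha\|_\lambda\ge\|\alpha_J\|_\lambda+\lambda m$. Also $\|\cdot\|_\lambda\le\|\cdot\|_1$. Using $\lambda-1/c\ge\delta_0$, we obtain
$$2\pi(\alpha)-3\epsilon e=\delta_0\omega m-\epsilon e\le\omega\|\alpha\|_\lambda-N(f)\le\omega\|h\|_1\le\frac4{\delta_0}\pi(\alpha). \tag{B.2}$$

Put $r_j=\rho_j+N(u_j)-3\epsilon\|(I-P)u_j\|$ and $d_j=\max(r_j,0)$. Applying (B.1) and (B.2) to $\hat\alpha_j$ gives
$$\|\bar M^{\rm T}u_j\|\ge r_j+\pi_j. \tag{B.3}$$
Applying them to any $\alpha\in\mathcal F_j$ gives
$$\|\bar M^{\rm T}f\|\le\rho_j+N(f)+(1+4/\delta_0)\pi(\alpha). \tag{B.4}$$
We have $N(f)-N(u_j)\le\epsilon\|f-u_j\|$ and $\epsilon\|(I-P)u_j\|\le\epsilon\|f-u_j\|+\pi(\alpha)$. With (B.4) and homogeneity, these prove (c).

The sets $\mathcal F_j$ decrease, so $\rho_j$ is nonincreasing. The range of $P$ has dimension $s$ and contains the columns of $M$. It therefore has a $j$-dimensional subspace on which $\|M^{\rm T}f\|\ge\theta_j\|f\|$. This subspace contains a unit vector orthogonal to $u_1,\dots,u_{j-1}$, and (B.4) gives $\rho_j\ge\theta_j-2\epsilon$. The rest of (a) follows from (B.3) and $-3\epsilon\le r_j-\rho_j\le\epsilon$.

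If $r_j\ge0$, squaring (B.3) proves (b). Otherwise $d_j=0$ and $r_j\ge-5\epsilon$, so $\pi_j\le\|\bar M^{\rm T}u_j\|+5\epsilon$, which again proves (b). The last claim in (d) follows from (B.2) and $\|\hat w_j\|=\rho_j+\omega\|\hat\alpha_j\|_\lambda$. ∎

**Proof of Lemma 3.** Let $e_0,\dots,e_R$ be the standard basis of $\mathbb R^{R+1}$. For $0\le j\le m$ and $0\le t\le R$, put
$$x^{(j)}_t=0.9^{\max(t-jm,\,0)}\quad\text{if }(j-1)m<t\le(j+1)m,$$
and $x_t^{(j)}=0$ otherwise. Then $\|x^{(0)}\|^2\to1/0.19$, and $m\le\|x^{(j)}\|^2\le m+5$ for $j\ge1$. Only consecutive vectors overlap, and their inner products are at most $9$. So the Gram matrix of the normalized vectors is $I+o(1)$ in operator norm.

The projection $\Pi$ onto their span therefore has rank $m+1$ and satisfies
$$\Pi_{00}=0.19+o(1),\qquad \frac1{2m}\le\Pi_{tt}\le(1+o(1))\Big(0.19\cdot0.81^t+\frac2m\Big)\quad(t\ge1). \tag{B.5}$$

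Let $\bar L=\mathbb R^{R+1}\oplus\mathbb Ry$, where $y$ is a unit vector. Let $\iota$ map the range of $\Pi$ isometrically onto a new space orthogonal to $\bar L$, and let $\bar H$ be the sum of that space and $\bar L$. The map $\bar U=I-\Pi+\iota\Pi$ is an isometry on $\mathbb R^{R+1}$. Define
$$\bar u_t=\bar Ue_t,\qquad \bar o_0=\tfrac12e_0+\tfrac{\sqrt3}2y,\qquad \bar o_t=e_t\ \ (t\ge1),\qquad \bar V=\bar L\cap\bar o_0^\perp .$$

We have $\operatorname{dist}(\bar h_t,\bar L)^2=\Pi_{tt}$. Also $\|\bar h_t\|^2=2\Pi_{tt}$ for $t\ge1$, and $\|\bar h_0\|^2=1+\Pi_{00}$. The vectors $\iota\Pi e_t$ span $\bar L^\perp$. This proves (a). Moreover $\sum_t\|\bar Q\bar u_t\|^2\ge\operatorname{tr}\Pi=m+1$.

Take $\bar c_0=0$. With $a_0=\langle\bar u_0,\bar o_0\rangle=(1-\Pi_{00})/2$, we have
$$\langle\bar g_0,\bar h_0\rangle=a_0-a_0^2-\Pi_{00}=0.050975+o(1).$$

For $t\ge1$, choose $j$ with $jm<t\le(j+1)m$. Write $x^{(j)}/x_t^{(j)}=a+b$, where $a$ is supported on the indices below $t$ and $b$ on the others. Then
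$$b_t=1,\qquad \|b\|^2\le1/0.19,\qquad \|a\|\le\sqrt{m+6}\;0.9^{-m}.$$
Put $\bar c_t=-40\Pi_{tt}\bar Ua$. This vector lies in the span of the earlier $\bar u_i$, and $\|\bar g_t\|\le2^m$ for large $m$. Since $(I-\Pi)(a+b)=0$,
$$P_{\bar L}\bar c_t=40\Pi_{tt}(I-\Pi)b .$$

By (B.5), $|\langle\Pi b,e_t\rangle|\le\|b\|\sqrt{\Pi_{tt}}\le0.9+o(1)$. Hence $\langle\bar c_t,\bar o_t\rangle\ge2\Pi_{tt}$. Also $\bar Q\bar o_t=0$ and $\|\bar Q\bar u_t\|^2=\Pi_{tt}+\Pi_{0t}^2/4\le\frac54\Pi_{tt}$. Thus
$$\langle\bar g_t,\bar h_t\rangle=\langle\bar c_t,\bar o_t\rangle-\|\bar Q\bar u_t\|^2\in\big[\tfrac34\Pi_{tt},\ C\big],$$
which proves (b).

Finally, $\|P_{\bar L}\bar g_0\|\le1$, and $\|P_{\bar L}\bar g_t\|\le|\Pi_{0t}|/2+C\Pi_{tt}$ for $t\ge1$. We have $\sum_t\Pi_{0t}^2\le1$, and $\sum_t\Pi_{tt}^2\le C$ by (B.5) and $R=m^2$. This completes (c). ∎

**Proof of Lemma 4.** Let $S$ be a uniformly random set of coordinates, and put $N_0(v)=\mathbb E(\|v_S\|+\|v_{S^c}\|)$. Conditioning on the $B_k$ shows that
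$$N(v)=\zeta N_0\big((\phi_kv_k)_k\big)\ge\zeta N_0(v).$$
In particular $N(o_k)=\zeta\phi_k$. Of the two parts $v_S$ and $v_{S^c}$, the one containing coordinate $k$ has norm at least $|v_k|$. The other has mean $v_{-k}/2$. Jensen's inequality gives $N_0(v)\ge|v_k|+\|v_{-k}\|/2$, and the first inequality follows.

For the second, take $\|v\|=1$ and $X=\|v_S\|^2$. On $[0,1]$ we have $\sqrt X+\sqrt{1-X}\ge1+X(1-X)$. Moreover,
$$\mathbb EX(1-X)=\tfrac14\Big(1-\sum_lv_l^4\Big)\ge\tfrac14(1-v_k^2).\qquad∎$$

**Proof of Lemma 5.** For $k$ in round $t$, the representation $u_k^*=o_k+h_k$ gives
$$F(u_k^*)\ge\rho^*:=\sigma_t-\zeta\phi_t-\ell_k\ge1-\zeta\phi_t-\zeta^{3/2}.$$
The number $\rho^*$ depends only on $t$. Let $u$ be a feasible unit vector with $F(u)\ge\rho^*$. Write $u=v+w$, with $w=\sum_lz_lh_l$, in a way that attains $\operatorname{pen}(u)$.

We first locate $u$ approximately. Since $\|M^{\rm T}u\|\le1-\|Qu\|^2/2$,
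$$\tfrac12\|Qu\|^2+N(v)+\sum_l\ell_l|z_l|\le\zeta\phi_t+\zeta^{3/2}. \tag{B.6}$$
As $\operatorname{dist}(w,L)\le\|Qu\|$, (A.18) gives $\|w\|\le C\sqrt\zeta$. Hence $\|v\|=1+O(\sqrt\zeta)$.

Let $k$ maximize $|v_k|$, and change the sign of $u$ if necessary so that $v_k>0$. The second inequality of Lemma 4 and (B.6) give $\|v_{-k}\|=o(1)$, so $\|u-o_k\|=o(1)$. Since $v_k\ge\|v\|-\|v_{-k}\|^2/\|v\|$, the first inequality of Lemma 4 gives $N(v)\ge\zeta\phi_k\|v\|$. By (B.6), $\phi_k\le\phi_t+C\sqrt\zeta$, so the round of $k$ is at most $t$. Also $\langle u,u_k^*\rangle=1-o(1)$, so $k\notin\mathcal S$. Thus $k$ is an unused index of round $t$.

We now show that $\delta=u-u_k^*$ is zero. Both $u$ and $u_k^*$ are orthogonal to $\bar c_t\otimes f_k$, and $\langle u_k^*,\delta\rangle=-\|\delta\|^2/2$. Therefore
$$\|M^{\rm T}u\|-\sigma_t\le\frac{\|M^{\rm T}u\|^2-\sigma_t^2}{2\sigma_t}=-\frac{2\langle Qu_k^*,\delta\rangle+\|Q\delta\|^2}{2\sigma_t}\le\langle g_k,\delta\rangle+\frac{\beta_t}2\|\delta\|^2-\frac12\|Q\delta\|^2 .$$
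Put $r=\sum_{l\ne k}\ell_l|z_l|$. By (A.17),
$$\langle g_k,u\rangle\le\operatorname{pen}(u)-\tfrac\zeta4\|v_{-k}\|-\tfrac r2,\qquad \langle g_k,u_k^*\rangle=\zeta\phi_t+\ell_k .$$
Combining the last two displays,
$$0\le F(u)-\rho^*\le\zeta\|\delta\|^2-\Big(\tfrac12\|Q\delta\|^2+\tfrac\zeta4\|v_{-k}\|+\tfrac r2\Big). \tag{B.7}$$

We have $\delta=(v_k-1)o_k+v_{-k}+(w-h_k)$. By (A.18), $\|w-h_k\|\le4\|Q\delta\|+r$. Also $|\langle\delta,o_k\rangle|\le\|\delta\|^2/2+\|h_k\|\|\delta\|=o(1)\|\delta\|$. It follows that
$$\|\delta\|^2\le C\big(\|v_{-k}\|^2+\|Q\delta\|^2+r^2\big).$$
Since $\zeta$, $\|v_{-k}\|$ and $r$ are all $o(1)$, the term $\zeta\|\delta\|^2$ in (B.7) is at most half of the bracket. The bracket must therefore vanish. Hence $\delta=0$ and $F(u)=\rho^*$. ∎
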